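# Pareto-Ordered Cells: How Far the Hypergrid of Approximate Pareto Front Identification Can Be Improved

Claude

*Autonomous unpublished manuscript*

***Abstract*—Drugan's ϵ-approximate Pareto Front Identification assigns each arm of a multi-objective bandit to the hypergrid cell that contains its mean, and then compares cells instead of arms. We determine, up to absolute constants, the budget needed for this assignment when the hypergrid may be replaced by any random partition into cells of width ϵ. Let $K$ arms have rewards in $[0,1]^D$, let the sum of the components of a reward have variance at most $v\in[D,D^2]$, and require all arms to be assigned correctly with probability $1-\delta$. For $\epsilon\le\gamma\le1/400$ and $\delta\le1/400$, the minimax budget is of order $(K/\delta)^2$ times: 1) $D/\epsilon^2$ for arbitrary cells. 2) $v/\epsilon^2$ if Pareto dominance must order the cells. 3) $v/\epsilon^2+D^2/\gamma^2$ if, in addition, the non-dominated cells must cover the front within $\gamma$. Thus, for independent objectives, ordered cells save a factor of order $D$ over the hypergrid. No ordered partition that also keeps the covering accuracy of the hypergrid saves more than a constant factor. The main construction is an order-preserving counterpart of spherical cubes. We count pulls and not computation.**

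## I. Introduction

A designer who faces several objectives can seldom inspect every optimal trade-off. A standard remedy is to cut the objective space into boxes and keep one solution from each non-dominated box [3], [4]. When the objectives are measured with noise, finding the box of a solution is itself a statistical problem, and its cost depends on the shape of the boxes.

In a multi-objective multi-armed bandit [2], each of $K$ arms returns a random vector of $D$ rewards. Drugan [1] brought the hypergrid to this setting. Her *ϵ-approximate Pareto Front Identification* (ϵ-PFI) assigns the arms to cells and discards dominated cells. Her *Pareto Subfront Identification* then searches each remaining cell separately. The assignment takes

$$N_P=\sum_{i=1}^K \frac{4}{\xi_i^2}\ln\frac{2DK}{\delta}$$

pulls, where $\xi_i$ is the distance from arm $i$ to the border of its cell [1, Eq. (4)]. In a cube of side ϵ, a typical point is at distance about $\epsilon/D$ from the border. We ask how much can be saved by choosing other cells.

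Section II identifies the two properties of the hypergrid that make a cell-by-cell search correct, and states tight bounds with and without each of them. These bounds concern exact assignment, whose outcome depends only on the means and the partition. Later algorithms for Pareto front identification [5]–[7] do not use cells, and our lower bounds do not apply to their tasks.

Section III contains the construction. A randomly shifted hypergrid separates two close points that differ by $u$ with probability about $\|u\|_1/\epsilon$. The *spherical cubes* of Kindler, O'Donnell, Rao and Wigderson [8], which build on Raz [9], reduce this to $O(\|u\|_2/\epsilon)$, but they do not respect dominance. A structural constraint can destroy most of this gain, as Braverman and Minzer [10] showed for permutation-symmetric tiles. We show that respecting dominance costs only the additional term $|\sum_j u^j|/\epsilon$. We know of no earlier bound of this kind for ordered partitions. Our cell centers are chosen by a Poisson race, as in [11] and in clustering with exponential shifts [12]. The new steps make the race monotone and iterate it through a monotone contraction.

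Section IV turns the construction into a fixed budget algorithm. Random rounding and spherical cubes have been used for replicable estimation in [13], and Hopkins et al. [14] related its sample complexity to the surface area of tilings. Our bound for arbitrary cells is an analogue of their results and serves as a baseline. The contribution of this paper is the two bounds for ordered cells.

Section V proves the lower bounds. It uses the Brunn–Minkowski inequality, which was applied to rounding partitions in [15], together with a comparison between moves along the diagonal and moves along one objective. Section VI lists open questions.

## II. The Cell Assignment Problem

Arm $i$ returns independent, identically distributed vectors $X_i\in[0,1]^D$ with unknown mean $\mu_i=(\mu_i^1,\dots,\mu_i^D)$. Different arms are independent. Write $\mathbf 1=(1,\dots,1)$. We assume that

$$\operatorname{Var}\langle\mathbf 1,X_i\rangle\le v\qquad\text{for all } i, \tag{1}$$

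where $v\in[D,D^2]$ is known. Independent or negatively correlated objectives satisfy (1) with $v=D$. All distributions satisfy it with $v=D^2$.

Inequalities between vectors are componentwise. A vector $y$ *dominates* $x$ if $x\le y$ and $x\ne y$. An arm is *Pareto optimal* if no mean dominates its mean.

**Pareto dominance for cells.** A *partition* divides $[0,1]^D$ into finitely many nonempty Borel cells. It has *width* ϵ if $\|x-y\|_\infty\le\epsilon$ whenever $x$ and $y$ share a cell. For distinct cells, write $A\to B$ if $x\le y$ for some $x\in A$ and $y\in B$. The partition is *ordered* if this relation has no directed cycle. Its reflexive and transitive closure is then a partial order $\preceq$. An ordered partition has *drift* $\gamma$ if

$$x\le y+\gamma\mathbf 1\qquad\text{whenever } x\in A,\ y\in B,\ A\preceq B .$$

Width and drift are understood as upper bounds.

**Example.** The hypergrid of side ϵ is ordered, with width and drift ϵ. Its order is the box dominance of [4]. (The algorithm in [1] discards only boxes that are beaten in every objective.) A planar grid rotated by 45 degrees is not ordered: two cells whose common edge is parallel to $\mathbf 1$ form a cycle. A wall of square bricks, with each row shifted by half a brick, is ordered. Its drift is large, because a chain that climbs $k$ rows can move $k\epsilon/2$ to the left.

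**Searching cell by cell.** A *selection rule* sees which cells contain a mean and selects a nonempty subset of these occupied cells. From each selected cell, one returns any arm that is not dominated within that cell. The rule is *exact* if the returned arms are always Pareto optimal. It is *$\gamma$-covering* if every mean is always at most $\mu_i+\gamma\mathbf 1$ for some returned arm $i$. Here "always" refers to all finite sets of arms, of any size.

*Proposition 1:* A partition of width $\epsilon\le\gamma$ has an exact rule if and only if it is ordered. It has an exact $\gamma$-covering rule if and only if it is ordered with drift $\gamma$.

*Proof:* In an ordered partition, select the maximal occupied cells. No arm in such a cell is dominated from another cell, so the rule is exact. Every occupied cell is below a selected one, so drift $\gamma$ gives a $\gamma$-cover.

Conversely, an exact rule cannot select $A$ when some $B$ with $A\to B$ is occupied. Indeed, the only arms in $A$ and $B$ could be the two points that witness $A\to B$. If the occupied cells formed a cycle, nothing could be selected, so the partition is ordered. If they form a path from $A$ to $B\neq A$, only $B$ can be selected. Place one arm in each cell of the path, with arbitrary $x\in A$ and $y\in B$. Covering gives $x\le y+\gamma\mathbf 1$. For $A=B$, this follows from the width. ∎

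**The budget.** A *design* is a random partition, drawn independently of the arms and shown to the algorithm. Randomness is necessary, since a fixed partition with more than one cell separates arbitrarily close means. An algorithm with budget $N$ makes at most $N$ adaptive pulls and names a cell for each arm. It *succeeds* if every named cell contains the corresponding mean.

The *minimax budget* of a class of partitions is the least $N$ for which some design in the class and some algorithm succeed with probability at least $1-\delta$ on every instance satisfying (1).

*Theorem 1:* Let $K,D\ge1$, $v\in[D,D^2]$, $0<\epsilon\le\gamma\le1/400$ and $0<\delta\le1/400$. The minimax budget is $\Theta(K^2H^2/\delta^2)$, with absolute constants, where $H$ is as follows.

| | Class of partitions | $H^2$ |
|---|---|---|
| (a) | width ϵ | $D/\epsilon^2$ |
| (b) | width ϵ, ordered | $v/\epsilon^2$ |
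| (c) | width ϵ, ordered, drift $\gamma$ | $v/\epsilon^2+D^2/\gamma^2$ |

The hypergrid belongs to class (c) with $\gamma=\epsilon$. However it is shifted, it therefore needs $\Omega(K^2D^2/(\epsilon\delta)^2)$ pulls. When $v=D$, class (b) is cheaper by a factor of order $D$. In that case, class (c) also allows cells of width $\gamma/\sqrt D$ for the price of a hypergrid of side $\gamma$.

## III. Ordered Spherical Cubes

We construct a partition together with a *margin* $\xi(x)\in[0,1]$, which takes the role of the distance to the border. A switch $\kappa\in\{0,1\}$ lets us treat unordered and ordered cells together. Put

$$M(u)=\|u\|_2+\kappa\,|\langle\mathbf 1,u\rangle| .$$

*Theorem 2:* For all $D\ge1$, $\epsilon>0$ and $\kappa\in\{0,1\}$, there is a design of width ϵ, ordered if $\kappa=1$, with a margin such that, for all $x,y$ and $s>0$,

$$\mathcal P(\xi(x)\le s)\le42s, \tag{2}$$

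$$\mathcal P(\xi(x)>s,\ x\text{ and }y\text{ in different cells})\le\frac{(520\,M(x-y)/\epsilon)^4}{s^3}. \tag{3}$$

In particular, $x$ and $y$ are separated with probability $O(M(x-y)/\epsilon)$.

The last assertion follows by taking $s=520M(x-y)/\epsilon$. To prove the theorem, we work in $\mathbb R^D$, start from a hypergrid, and improve it repeatedly. We use the following elementary bound. If $Y_k$ are independent and centered, with $|Y_k|\le b$ and total variance $\sigma^2$, then

$$\mathbb E\Big(\sum_kY_k\Big)^4\le3\sigma^4+b^2\sigma^2. \tag{4}$$

**The shifted hypergrid.** Let $\theta$ be uniform in $[0,1)^D$. Give $x$ the label $\ell_0(x)=\lfloor x+\theta\rfloor$ and the margin

$$\xi_0(x)=\min\{1,\ D\min_j\operatorname{dist}(x^j+\theta^j,\mathbb Z)\}.$$

Suppose that $\xi_0(x)>s$ and that objective $j$ separates $x$ from $x+u$. Then $s/D<\operatorname{dist}(x^j+\theta^j,\mathbb Z)\le|u^j|$. This has probability at most $2|u^j|$, and is impossible unless $|u^j|>s/D$. Union bounds give

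$$\mathcal P(\xi_0(x)\le s)\le2s,\qquad \mathcal P\big(\xi_0(x)>s,\ \ell_0(x)\ne\ell_0(x+u)\big)\le\frac{2D^3\|u\|_4^4}{s^3}. \tag{5}$$

**One layer.** Let $(p_i,t_i,\omega_i)$ be a Poisson process on $\mathbb R^D\times\mathbb R\times[0,1)$ with intensity $2^{-D}e^t\,dp\,dt\,d\omega$. Define the *scores* $F_i$ and the label $\psi$ by

$$F_i(x)=t_i+\|x-p_i\|_1+\kappa\langle\mathbf 1,x\rangle,\qquad \psi(x)=\min_i\big(\lceil F_i(x)\rceil+\omega_i\big).$$

For $\kappa=1$, every $F_i$ is nondecreasing in each objective, and hence so is $\psi$.

Fix $x$ and change variables to $f=F_i(x)$ and $W=x-p_i$. The intensity becomes

$$\lambda e^f df\cdot2^{-D}e^{-\|W\|_1}dW\cdot d\omega,\qquad\lambda=e^{-\kappa\langle\mathbf 1,x\rangle}. \tag{6}$$

Thus, almost surely, only finitely many scores $F_i(0)$ lie below any bound, and the $\omega_i$ are distinct. Since $|F_i(x)-F_i(0)|\le2\|x\|_1$, the minimum defining $\psi(x)$ is attained for every $x$ by a unique *winner*. Only finitely many winners and labels occur on a bounded set. Points with the same label have the same winner.

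Let $W(x)=x-p_i$ for the winner $i$ at $x$. Put $k(x)=\lfloor\psi(x)\rfloor=\lceil\min_iF_i(x)\rceil$. The margin of the layer is

$$\zeta(x)=\min\{\operatorname{dist}(F_i(x),\mathbb Z):F_i(x)\le k(x)+1\}\le1/2 .$$

The winner and $\zeta(x)$ are determined by the scores at $x$ and the $\omega_i$. By (6) and the marking theorem [16], $W(x)$ is independent of $\zeta(x)$ and has independent components of density $e^{-|w|}/2$.

*Lemma 1:* For all $x,y$ and $s>0$,

$$\mathcal P(\zeta(x)\le s)\le21s,\qquad\mathcal P(\zeta(x)>s,\ \psi(x)\ne\psi(y))\le\frac{3402\,M(x-y)^4}{s^3}.$$

*Proof:* If a score $f$ is at most $k(x)+1$, then no score is below $f-2$. By (6) and the Mecke formula [16],

$$\mathcal P(\zeta(x)\le s)\le\int_{\operatorname{dist}(f,\mathbb Z)\le s}g(f)\,df,\qquad g(f)=\lambda e^f\exp(-\lambda e^{f-2}).$$

The function $g$ is unimodal, with integral $e^2$ and maximum $e$. Its sum over any translate of $\mathbb Z$ is therefore at most $e^2+e$. The integral is at most $2s(e^2+e)\le21s$.

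For the second bound, we may assume that $s<1/2$ and $M(x-y)\le1$. Suppose that the event occurs. Name the two points $z,z'$ so that $\psi(z)<\psi(z')$. Let $i$ be the winner at $z$, and put $\Delta=F_i(z')-F_i(z)$. Then

$$F_i(z)\le k(z)<F_i(z'),$$

so $\zeta(z)<\Delta$.

We also have $\Delta>s$. This is immediate if $z=x$. If $z=y$, then $k(y)\le k(x)$ and $\Delta\ge F_i(x)-k(y)>0$. The difference $F_i(x)-k(y)$ is at least $\zeta(x)$ when $F_i(x)\le k(x)+1$, and exceeds $1$ otherwise.

Now fix either ordering $(z,z')$, without conditioning on the event. Put $u=z'-z$ and $W=W(z)$. The variable

$$\Delta=\sum_j\big(|W^j+u^j|-|W^j|\big)+\kappa\langle\mathbf 1,u\rangle$$

is independent of $\zeta(z)$. The first bound gives

$$\mathcal P(\Delta>s,\ \zeta(z)<\Delta)\le21\,\mathbb E[\Delta;\Delta>s]\le21\,\mathbb E\Delta^4/s^3 .$$

The $j$-th summand has absolute value at most $|u^j|$. Its mean is $|u^j|+e^{-|u^j|}-1\in[0,|u^j|^2/2]$. By (4) and Minkowski's inequality,

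$$(\mathbb E\Delta^4)^{1/4}\le7^{1/4}\|u\|_2+\tfrac12\|u\|_2^2+\kappa|\langle\mathbf 1,u\rangle|\le3M(u).$$

Adding the two orderings gives the constant $2\cdot21\cdot3^4=3402$. ∎

**Contraction inside a cell.** One layer does not have bounded width. It does, however, place most components of a point near the winning center. We collapse these components. Let $S$ apply the nondecreasing map

$$w\mapsto\operatorname{sign}(w)\max\{|w|-13,0\}$$

to every component.

*Lemma 2:* Let $W$ have independent components of density $e^{-|w|}/2$. If $M(u)\le1$ and $U=S(W+u)-S(W)$, then $\mathbb E\,M(2U)^4\le M(u)^4/16$.

*Proof:* Put $q=e^{-12}$. The components $U^j$ are independent, and $U^j$ lies between $0$ and $u^j$. It vanishes unless $|W^j|>12$, which has probability $q$. Hence

$$\mathbb E\|U\|_2^4\le\|u\|_2^2\,\mathbb E\|U\|_2^2\le q\|u\|_2^4 .$$

By (4), the centered fourth moment of $\langle\mathbf 1,U\rangle$ is at most $4q\|u\|_2^4$. Moreover,

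$$\mathbb EU^j=\int_0^{u^j}\mathcal P(|W^j+t|>13)\,dt=e^{-13}\sinh u^j .$$

Since $|\sinh t-t|\le t^2$ on $[-1,1]$ and $\|u\|_2\le1$, we obtain $\kappa|\mathbb E\langle\mathbf 1,U\rangle|\le qM(u)$. Altogether,

$$(\mathbb E\,M(U)^4)^{1/4}\le\big(q^{1/4}+(4q)^{1/4}+q\big)M(u)\le M(u)/4. \qquad ∎$$

*Proof of Theorem 2:* Given $(\ell_r,\xi_r)$, draw an independent layer and set

$$T(x)=2S(W(x)),\qquad\ell_{r+1}(x)=\big(\psi(x),\ell_r(T(x))\big),\qquad\xi_{r+1}(x)=\min\{\zeta(x),2\xi_r(T(x))\}.$$

The cells are the level sets of $\ell_r$. By induction, finitely many meet any bounded set, since $T$ maps bounded sets to bounded sets. We check four further properties by induction. Each holds for $r=0$.

i) *The width is at most $52$.* Points $x,y$ with the same label $\ell_{r+1}$ have the same center $p$, and $\|S(x-p)-S(y-p)\|_\infty\le26$. The map $S$ moves each component by at most $13$. Thus $\|x-y\|_\infty\le52$.

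ii) *If $\kappa=1$ and $x\le y$, then $\ell_r(x)\le\ell_r(y)$ lexicographically.* We have $\psi(x)\le\psi(y)$. If equality holds, the centers agree, so $T(x)\le T(y)$ and the induction hypothesis applies. Labels therefore increase strictly along $\to$, and the partition is ordered.

iii) *$\mathcal P(\xi_r(x)\le s)\le42s$.* Conditioning on the new layer gives $\mathcal P(\xi_{r+1}(x)\le s)\le21s+42(s/2)$.

iv) *With $c_0=2D^3$ and $c_{r+1}=3402+c_r/2$,*

$$\mathcal P\big(\xi_r(x)>s,\ \ell_r(x)\ne\ell_r(x+u)\big)\le c_rM(u)^4/s^3 .$$

Margins are at most $1$, so we may assume that $M(u)\le1$. At step $r+1$, Lemma 1 handles the case $\psi(x)\ne\psi(x+u)$. In the other case, $T(x+u)=T(x)+2U$, where $U$ is defined as in Lemma 2 from $W(x)$. The event then requires that $\ell_r$ separates $T(x)$ from $T(x)+2U$ while $\xi_r(T(x))>s/2$. Conditioning on the layer bounds this probability by

$$8c_r\,\mathbb E\,M(2U)^4/s^3\le(c_r/2)M(u)^4/s^3 .$$

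After $r=\lceil\log_2(2D^3)\rceil$ steps, $c_r\le10^4$. Scale the partition by $\epsilon/52$ and restrict it to $[0,1]^D$. ∎

## IV. Fixed Budget Cell Assignment

**The designs.** For classes (a) and (b), use Theorem 2 with $\kappa=0$ and $\kappa=1$, respectively. For class (c), intersect the cells of the second design with an independently shifted hypergrid of side $\gamma$, and take the smaller of the two margins.

The pair of labels is lexicographically nondecreasing under dominance, so this refinement is ordered. No component of the grid index decreases along $\to$, so its drift is $\gamma$.

**Margins of empirical means.** Let $\tilde\mu(n)$ be the average of the first $n\ge D$ rewards of an arm with mean $\mu$, and put $Z=\tilde\mu(n)-\mu$. By (1) and (4),

$$\mathbb E\|Z\|_4^4\le\frac D{n^2},\qquad\mathbb E\|Z\|_2^4\le\frac{D^2}{n^2},\qquad\mathbb E\langle\mathbf 1,Z\rangle^4\le\frac{3v^2}{n^2}+\frac{D^2v}{n^3}\le\frac{4v^2}{n^2}.$$

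The design is independent of the rewards. Condition on the rewards and apply (2), (3) and (5) to the points $\tilde\mu(n)$ and $\mu$. In each class, for an absolute constant $C\ge1$,

$$\mathcal P\big(\xi(\tilde\mu(n))\le s\big)\le44s, \tag{7}$$

$$\mathcal P\big(\xi(\tilde\mu(n))>s,\ \tilde\mu(n)\text{ and }\mu\text{ in different cells}\big)\le\frac{(CH)^4}{n^2s^3}. \tag{8}$$

By (5), the uniformly shifted hypergrid of side ϵ alone also satisfies (7) and (8), with $H=D/\epsilon$.

**The algorithm.** As in ϵ-PFI, the arms are treated separately, and an arm with a small margin is pulled more often. The thresholds in Algorithm 1 make both the errors and the costs geometric series, which avoids a logarithmic factor.

```
Require: a partition with margin ξ, complexity H, error probability δ
  L ← ⌈log₂(500K/δ)⌉
  n_l ← 4^l ⌈C²H²⌉ and s_l ← 2^((L−3l)/2), for l = 0, …, L
  for all arms i do
    for l = 0, …, L do
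      Pull i until it has n_l rewards; let x be their average
      if ξ(x) > s_l then assign i to the cell of x and go to the next arm
    end for
  end for
  Stop early if the total number of pulls would exceed N = n_L
  return the assignments, with arbitrary cells for unassigned arms
```

Algorithm 1: Sequential cell assignment

*Theorem 3:* Under the assumptions of Theorem 1, and with any of the designs above, Algorithm 1 has budget $O(K^2H^2/\delta^2)$ and succeeds with probability at least $1-\delta$.

*Proof:* The budget is $n_L$, and $n_0\ge D$. Put $\eta=2^{-L}$ and consider the run without the early stop.

By (8), a given arm is assigned wrongly in phase $l$ with probability at most

$$16^{-l}s_l^{-3}=\eta\,2^{-(L-l)/2}.$$

These probabilities sum to at most $4\eta$. By (7), the arm remains unassigned with probability at most $44s_L=44\eta$. Its expected number of pulls is at most

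$$n_0+\sum_{l<L}44s_l\,n_{l+1}=n_0\Big(1+176\cdot2^{L/2}\sum_{l<L}2^{l/2}\Big)\le426\,\eta\,n_L .$$

By Markov's inequality, the total exceeds $n_L$ with probability at most $426K\eta$. The failure probability is therefore at most $474K\eta\le\delta$. ∎

This proves the upper bounds of Theorem 1.

## V. Lower Bounds

We first bound the error for one arm and a fixed partition. The priors will not depend on the partition. Two of them use the random *base point*

$$x=y+t\mathbf 1, \tag{9}$$

where $y$ is uniform in $[1/4,1/2]^D$ and $t$ is independent and uniform in $[0,1/8]$.

**Moves along the diagonal.** A set is *order-convex* if it contains $z$ whenever it contains points $z',z''$ with $z'\le z\le z''$. The cells of an ordered partition are order-convex, since otherwise there is a cycle $A\to B\to A$.

*Lemma 3:* Consider a partition into order-convex cells of width $w\le1/16$, and let $0<h\le w/D$. Then $x$ and $x+h\mathbf 1$ lie in different cells with probability at least $Dh/(4w)$.

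*Proof:* Given $t$, the point $x$ is uniform in a cube $Q$ of side $1/4$. For a cell $A$, let $A^\circ$ consist of the points $z$ such that both $z$ and $z+h\mathbf 1$ lie in $A\cap Q$. Order-convexity gives $A^\circ+[0,h]^D\subseteq A\cap Q$. If $A^\circ$ is nonempty, the Brunn–Minkowski inequality [17] yields

$$\operatorname{vol}(A^\circ)^{1/D}+h\le\operatorname{vol}(A\cap Q)^{1/D}\le w .$$

Hence $\operatorname{vol}(A^\circ)\le(1-h/w)^D\operatorname{vol}(A\cap Q)$.

Sum over the cells. The probability that the two points share a cell and both lie in $Q$ is at most $e^{-Dh/w}\le1-Dh/(2w)$. The probability that $x+h\mathbf 1\notin Q$ is at most $4Dh\le Dh/(4w)$. ∎

**Remark.** For $u=h\mathbf 1$, we have $\langle\mathbf 1,u\rangle=Dh=\sqrt D\,\|u\|_2$. Thus the additional term in Theorem 2 cannot be removed for ordered cells.

**Bernoulli rewards in blocks.** Divide the objectives into blocks. At each pull, draw an independent uniform variable $V\in[0,1]$ for every block. For $j$ in that block, let $X^j=1$ if $V\le\mu^j$, and $X^j=0$ otherwise.

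Suppose that the means lie in $[1/4,3/4]$. Adding $h$ to all the means of one block changes only the probabilities of its all-one and all-zero outcomes. Both are at least $1/4$, and each changes by $h$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $8h^2$.

If $m$ blocks are shifted and $h\le1/(4\sqrt{nm})$, Pinsker's inequality bounds the total variation between the laws of $n$ pulls by $1/2$. Consequently,

$$\text{every test between the two equally likely means errs with probability at least }1/4. \tag{10}$$

*Lemma 4:* Let $\epsilon\le\gamma\le1/400$, $v\in[D,D^2]$ and $n\ge1$. In each case below, there is a prior on arms satisfying (1) such that, for every partition of the stated kind, every estimate of the cell of $\mu$ from $n$ pulls errs with probability at least

$$\frac1{64}\min\Big\{1,\frac{\Lambda}{8\sqrt n}\Big\}. \tag{11}$$

i) For ordered partitions of width ϵ, $\Lambda=\sqrt v/\epsilon$.

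ii) For ordered partitions of drift $\gamma$, $\Lambda=D/\gamma$.

iii) For all partitions of width ϵ, $\Lambda=\sqrt D/\epsilon$.

In ii) and iii), the objectives are independent Bernoulli variables. In i) and ii), the prior uses (9), and the bound holds even if $x$ is revealed.

*Proof of i):* Use $m=\lceil D/\lfloor v/D\rfloor\rceil\le4D^2/v$ blocks, each of size at most $v/D$. The variance of the sum of the rewards is at most the sum of the squared block sizes, which is at most $v$. Put

$$h=\min\Big\{\frac\epsilon D,\frac{\sqrt v}{8D\sqrt n}\Big\}.$$

Let $\mu$ equal $x$ or $x+h\mathbf 1$ with equal probability. By Lemma 3 and (10), the error is at least $Dh/(16\epsilon)$, which implies (11).

*Proof of ii):* Use blocks of size one. Put $h=\min\{\gamma/D,\,1/(4\sqrt n)\}$ and $\mu=x+h\sigma$, where $\sigma$ is independent and uniform in $\{0,1\}^D$. We show that a border crossed by the diagonal move can usually be crossed by changing a single objective.

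Define a rounding map by

$$R^j(z)=\gamma\Big\lceil\gamma^{-1}\sup\{w^j:\operatorname{cell}(w)\preceq\operatorname{cell}(z)\}\Big\rceil .$$

It is constant on cells and nondecreasing. The drift gives

$$0\le R^j(z)-z^j\le2\gamma. \tag{12}$$

The level sets of $R=(R^1,\dots,R^D)$ are therefore order-convex and have width $2\gamma$. By Lemma 3,

$$\mathcal P\big(R(x+h\mathbf 1)\ne R(x)\big)\ge Dh/(8\gamma). \tag{13}$$

Let $\mu_{j,0}$ and $\mu_{j,1}$ be the values of $\mu$ obtained by setting $\sigma^j$ to $0$ and to $1$. Put

$$a_j=R^j(\mu_{j,1})-R^j(\mu_{j,0}),\qquad b_j=R^j(x+h\mathbf 1)-R^j(x).$$

Monotonicity gives $0\le a_j\le b_j$.

The laws of $x$ and $x+h\mathbf 1$ are within total variation $8h$, as is seen by shifting $t$. The laws of $\mu_{j,0}$ and $\mu_{j,1}$ are within total variation $4h$, as is seen by shifting $y^j$. Apply these facts to the bounded function in (12). We obtain

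$$\mathbb Eb_j\le h+16\gamma h,\qquad\mathbb Ea_j\ge h-8\gamma h .$$

Since $b_j-a_j$ is a nonnegative integer multiple of $\gamma$, it follows that $\mathcal P(a_j\ne b_j)\le24h$.

Let $J$ be the first index with $b_J>0$, if there is one. By (13) and a union bound,

$$\mathcal P(J\text{ exists and }a_J>0)\ge\frac{Dh}{8\gamma}-24Dh\ge\frac{Dh}{16\gamma}.$$

The index $J$ depends only on $x$. Reveal $x$ and all components of $\sigma$ except $\sigma^J$. This determines $a_J$ and leaves $\sigma^J$ a fair bit. When $a_J>0$, the two possible means lie in different cells and differ by $h$ in one objective. By (10), the error is at least $Dh/(64\gamma)$, which implies (11).

*Proof of iii):* Let $\Phi$ be the standard normal distribution function, and let $G$ be a standard Gaussian vector. Put $\tau=6\epsilon$ and $\mu^j=\Phi(\tau G^j)$. Since $\tau\le1$, the density of $\mu^j$ is at most $1/\tau$. Every cell therefore has prior mass at most $6^{-D}$.

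Generate each Bernoulli reward from the sign of $\tau G^j$ plus independent standard normal noise, and reveal these noisy values. Given the data, draw an independent copy $G'$ of $G$ from the posterior. The pairs $(G^j,G'^j)$ are independent standard Gaussian pairs with correlation $\rho=n\tau^2/(1+n\tau^2)$. Any estimate has the same error probability for $G$ and for $G'$. Its error is thus at least half the probability that their cells differ.

Borell's theorem [18] states that, for $\rho\in[0,1)$, half-spaces maximize $\mathcal P(G\in E,\,G'\in E)$ among Borel sets $E$ of given Gaussian measure. Let $E$ correspond to a cell of positive mass $1-\Phi(r)$, and put $\beta=\sqrt{1-\rho^2}$. Then $r>0$.

The normal hazard rate $\chi=\Phi'/(1-\Phi)$ is increasing and satisfies $\chi(r)\ge r$. Hence

$$\chi(r)^2\ge\int_0^r\chi=\ln\frac1{2(1-\Phi(r))}\ge D .$$

Write $G'^1=\rho G^1+\beta Y$, with $Y$ standard normal and independent of $G$. If $r\le G^1\le r+\beta$ and $Y<-1$, then $G'^1<r$. Therefore

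$$\mathcal P(G'\notin E\mid G\in E)\ge\Phi(-1)\big(1-e^{-\beta\chi(r)}\big)\ge\tfrac1{14}\min\{1,\beta\sqrt D\}.$$

Finally, $\beta^2\ge1/(1+36n\epsilon^2)$. Averaging over the cells bounds the error below by $\frac1{40}\min\{1,\sqrt D/(6\epsilon\sqrt n)\}$, which implies (11). ∎

*Proof of Theorem 1:* Only the lower bounds remain. Draw the $K$ arms independently from a prior of Lemma 4 with $n=N$. Give the algorithm $N$ rewards from every arm, which is enough to simulate any adaptive strategy with budget $N$.

For each fixed partition, the posterior is a product over the arms. The success probability is thus at most $(1-e_N)^K$, where $e_N$ is the quantity in (11). The same bound holds after averaging over the design. Success with probability $1-\delta$ requires $e_N\le2\delta/K<1/64$, and so

$$N\ge\Big(\frac{K\Lambda}{1024\,\delta}\Big)^2 .$$

Use iii) for class (a), i) for class (b), and the larger of i) and ii) for class (c). ∎

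The output of ϵ-PFI is only the list of non-dominated cells. With many objectives, producing this list is no cheaper.

*Corollary 1:* Under the assumptions of Theorem 1, let $D\ge32\ln(K^2/\delta)$. In class (c), the minimax budget for listing the maximal occupied cells with probability $1-\delta$ is also $\Theta(K^2H^2/\delta^2)$.

*Proof:* A correct assignment determines the list, which gives the upper bound. For the lower bound, use prior i) or ii), with base points $x_1,\dots,x_K$ revealed.

For $i\ne i'$, the events $y_i^j-y_{i'}^j>3/16$ are independent over $j$ and have probability $1/32$. Except with probability $K^2e^{-D/32}\le\delta$, every ordered pair therefore has an objective with $x_i^j>x_{i'}^j+1/16$.

Each mean is within $\gamma$ of its base point in every objective. On the above event, the drift bound shows that the $K$ occupied cells are distinct and all maximal. The cell of arm $i$ is the only one of them that comes within $\gamma$ of $x_i$. A correct list thus yields a correct assignment. The preceding proof applies with $2\delta$ in place of $\delta$, since $4\delta<1/64$. ∎

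## VI. Conclusions

For $\epsilon\le\gamma\le1/400$ and $\delta\le1/400$, we determined the minimax budget for assigning arms to cells. No choice of cells avoids the factor $K^2/\delta^2$. The dependence on $D$ is decided by what the cells must guarantee. If their representatives must be Pareto optimal, the cost is governed by the variance of the sum of the objectives, and it is linear in $D$ for independent objectives. If the representatives must also cover the front within the width of a cell, the cost is quadratic in $D$, and the uniformly shifted hypergrid is optimal up to a constant factor.

Our ordered cells need not be convex, and we give no efficient method for locating a point among them. We leave open whether the bound of Theorem 2 can be attained by ordered cells that are convex, or by ordered cells that can be located in polynomial time.
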